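\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}

\begin{document}

\title{Calibrated Forecasts: The Squared Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary outcomes, a large known horizon $T$, and an adversary who sees past forecasts, we show that the minimax expected cumulative squared calibration error lies between $T^{0.237}$ and $O(T^{1/4}\log^{6}T)$. A root-mean-square calibration error of $1/N$ thus takes between $N^{2.62}$ and $N^{2.67}$ periods for large $N$, polynomially more than a mean absolute error of $1/N$.
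\end{abstract}

Every day a forecaster states a probability of rain, and an adversary, the ``rainmaker,'' decides whether it rains. After $T$ days each forecast is compared with the frequency of rain on the days when it was made. The squares of these differences, added up over the $T$ days, give the \emph{cumulative squared score} $S_{T}$. This is the measure of calibration used by Foster and Vohra (1998), who showed that a randomizing forecaster can make $S_{T}/T$ arbitrarily small. How small can $S_{T}$ be kept?

The minimax proof of Hart (2022) reduces this question to one in which the forecaster knows each day's probability of rain. Rounding it to a grid of $N$ points costs about $T/N^{2}$ in rounding errors, and about one unit of sampling noise for each grid point, which suggests the answer $T^{1/3}$. Up to logarithms, this is the best upper bound we know of in the literature (Foster and Hart 2023; Fishelson et al.\ 2025; Luo, Senapati, and Sharan 2025).

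Much more is known when absolute differences are added instead of squares. Rounding then gives $T^{2/3}$, but Dagan et al.\ (2025), building on the sign-preservation game of Qiao and Valiant (2021), showed that a forecaster who departs from the true probabilities does better. After further work by Dai and Fishelson (2026) and Chen (2026), Noarov (2026) placed the optimal exponent between $0.58008$ and $0.60791$. His lower bound implies a lower bound of $T^{0.160}$ on $S_{T}$. Upper bounds do not transfer in this way, because a forecast that is rarely used matters little for the absolute score and may matter as much as any other for the squared score.

We narrow the range of the exponent of $S_{T}$ from $[0.160,\,1/3]$ to $[0.237,\,1/4]$. Hart (2022) notes that the two scores are essentially equivalent, since each one, when averaged, bounds a power of the other. It follows from our lower bound that they nevertheless need polynomially different numbers of periods to reach the same accuracy (see Remark (b)).

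The idea of the upper bound is as follows. By forecasting slightly too low or too high, the forecaster chooses the sign of the error that will accumulate. An excess of rain at the forecast $d$ can be repaired on later days whose probability is below $d$, and a deficit on days whose probability is above $d$. With $N=T^{1/3}$ grid points about $N$ units of error are created, and the signs can be chosen so that only about $N^{3/4}=T^{1/4}$ of them remain unrepaired. The difficulty is that the sign of a \emph{newly used} forecast is decided by noise. The rainmaker can wait for the wrong sign and walk away, gaining a full unit each time. The forecaster therefore prepares forecasts in advance, by giving them a reserve of error of the right sign while the probability of rain is still at a distance. Most of the proof consists of paying for these reserves and deciding when to release them.

For the lower bound, the rainmaker moves the probability of rain along a self-repelling walk. He lingers only where errors of both signs have an unusually good chance of never being repaired, and he never uses the same probability twice.

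\bigskip

We turn to the formal statements. In each period $t=1,...,T$ the rainmaker chooses $a_{t}\in\{0,1\}$ and the forecaster simultaneously chooses $c_{t}\in[0,1]$. Both know $T$ and all past choices. For each forecast $d$ that is used, its \emph{count} and its \emph{gap} are
\[
n(d):=\sum_{t=1}^{T}\mathbf{1}_{c_{t}=d}\qquad\text{and}\qquad G(d):=\sum_{t=1}^{T}\mathbf{1}_{c_{t}=d}\,(a_{t}-d).
\]
The scores are
\[
S_{T}:=\sum_{d}\frac{G(d)^{2}}{n(d)},\qquad \mathcal{K}_{T}:=\frac{S_{T}}{T},\qquad K_{T}:=\frac{1}{T}\sum_{d}|G(d)|.
\]
We write $x^{+}:=\max\{x,0\}$ and $x^{-}:=\max\{-x,0\}$.

\begin{theorem}[Upper Bound]
\label{th:up}There is a constant $C$ such that for every $T\geq2$ the forecaster has a mixed strategy, using finitely many forecasts, that guarantees $\E[S_{T}]\leq C\,T^{1/4}(\ln T)^{6}$ against every strategy of the rainmaker.
\end{theorem}

\begin{theorem}[Lower Bound]
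\label{th:low}Let $\rho<(2\pi-1)/(9\pi-6)=0.2371...$. For every large enough $T$ the rainmaker has a mixed strategy, which reacts to past forecasts, that guarantees $\E[S_{T}]\geq T^{\rho}$ against every strategy of the forecaster.
\end{theorem}

Once the forecasts are restricted to a finite set the game is finite. As in Hart (2022), Theorem \ref{th:up} is then obtained from von Neumann's (1928) minimax theorem and the following.

\begin{proposition}
\label{p:reply}There is a constant $C$ such that for every $T\geq2$ there is a finite set $D\subset[0,1]$ with this property: every mixed strategy of the rainmaker has a pure reply, with forecasts in $D$, for which $\E[S_{T}]\leq C\,T^{1/4}(\ln T)^{6}$.
\end{proposition}

The reply chooses its signs with the help of a variant of the sign-preservation game of Qiao and Valiant (2021) and Dagan et al.\ (2025). A \emph{board} is a row of at most $M$ places, initially empty, which may hold plus and minus \emph{tokens}. A \emph{request} names a place $x$ that does not hold tokens of both signs. All plus tokens to the right of $x$ and all minus tokens to the left of $x$ are then removed, and a dealer adds one token at $x$, with a sign of the dealer's choice.

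\begin{lemma}
\label{l:token}For every $M\geq1$ and $m>0$ the dealer has a deterministic rule that keeps at most $8M^{1/4}m^{1/2}$ tokens on the board, as long as there have been at most $m$ requests.
\end{lemma}

\begin{proof}
Let $Z_{0}=0,Z_{1},...,Z_{M+1}$ be a random walk whose increments have density $e^{-|y|}/2$. The dealer keeps numbers $h_{0},...,h_{M+1}$, initially $0$; $h_{0}$ and $h_{M+1}$ never change. For $1\leq x\leq M$ let
\[
A_{x}:=\max_{y<x}(h_{y}+Z_{y}-Z_{x})\qquad\text{and}\qquad B_{x}:=\max_{y>x}(h_{y}+Z_{y}-Z_{x}),
\]
which are independent, and put\footnote{The potential $\Phi$ is that of the perturbed leader of Hannan (1957). Giving each place two weights whose product is controlled is in the spirit of the biases of Dagan et al.\ (2025) and the weighted game of Noarov (2026).}
\[
u_{x}:=\E[(h_{x}-A_{x})^{+}],\qquad v_{x}:=\E[(h_{x}-B_{x})^{+}],\qquad \Phi:=\E\big[\max_{y}(h_{y}+Z_{y})\big].
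\]
Since $(h_{x}-A_{x})^{+}$ is the increment at $x$ of the running maximum of $h+Z$, we have $\sum_{x}u_{x}\leq\Phi$, and similarly $\sum_{x}v_{x}\leq\Phi$. Initially $\Phi\leq2\sqrt{2(M+1)}\leq4\sqrt{M}$, by Doob's inequality. Also, $A_{x}$ is the sum of $Z_{x-1}-Z_{x}$ and an independent variable, so $\P[A_{x}\leq h_{x}-s]\geq e^{-s}\,\P[A_{x}\leq h_{x}]$ for $s\geq0$. Integrating over $s$ gives $u_{x}\geq\P[A_{x}\leq h_{x}]$, and hence
\begin{equation}
\frac{\partial\Phi}{\partial h_{x}}=\P[A_{x}\leq h_{x}]\,\P[B_{x}\leq h_{x}]\leq u_{x}\,\frac{\partial v_{x}}{\partial h_{x}}.\label{eq:phi}
\end{equation}

Let $q:=2M^{1/4}m^{-1/2}$. The dealer ensures that each $x$ holds at most $u_{x}/q$ plus tokens and at most $v_{x}/q$ minus tokens. Suppose that the requested place $x$ holds no plus token; the other case is symmetric. If $u_{x}\geq q$, add a plus. Otherwise raise $h_{x}$ until either $u_{x}$ reaches $q$, and add a plus, or $v_{x}$ has grown by $q$, and add a minus. This changes neither $u_{y}$ for $y<x$ nor $v_{y}$ for $y>x$, so the tokens that were not removed remain covered. By (\ref{eq:phi}), $\Phi$ grows by at most $q^{2}$. The number of tokens is thus at most $2(4\sqrt{M}+mq^{2})/q=8M^{1/4}m^{1/2}$.
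\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{p:reply}]
Fix the rainmaker's strategy, and let $p_{t}$ be the probability that $a_{t}=1$ given the history. Let $R\geq2$ be the least power of $2$ with $R^{4}\geq T$, and let $L:=25\log_{2}R$. The constants in $O(\cdot)$ are absolute.\footnote{Dyadic levels and the priority given to repairs come from Dagan et al.\ (2025) and Dai and Fishelson (2026). Working with realized gaps and with forecasts placed outside their interval appears in Chen (2026), and a tree of batches in Noarov (2026). The reserves, sessions, and charges below, and the rule for young accounts, are the additions that the squared score calls for.}

\step{Cells, offices, and accounts} There is a \emph{level} for each $M=R,2R,4R,...,R^{2}$, with parameters
\[
\delta:=1/M,\qquad k:=\lceil RM^{-3/4}\rceil,\qquad w:=\delta/k.
\]
At this level $[0,1]$ is partitioned into $M$ \emph{cells} of length $\delta$, and each cell into $k$ \emph{pieces} of length $w$ (all closed on the left, with the point $1$ added to the last one). A point is \emph{far} to the right, or to the left, of a cell if it lies in a cell of the same level at least three positions away in that direction. A point that is far from a cell is far from both of its halves.

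Each cell has $L$ \emph{offices}, numbered $1,...,L$. The offices of one level that have the same number, and whose cells have the same position modulo $3$, are the places of a board. Its dealer follows Lemma \ref{l:token} with
\[
m:=20L^{2}R^{2}/\sqrt{M}.
\]
For every piece $[y,y+w)$ of its cell, an office has a \emph{plus account} with value $d=y-w$ and a \emph{minus account} with value $d=y+2w$. These values are within $\delta$ of the cell, and at least $\delta$ away from every point that is far from it.

In every period the forecaster \emph{uses} one account and announces the point of $[0,1]$ nearest to its value; these points form $D$. Each account has its own count $n$ and its own gap $G$, the sum of $a_{t}-d$ over its uses. Moving $d$ to the nearest point of $[0,1]$ cannot increase $|G|$, and merging accounts cannot increase $\sum G^{2}/n$, by the Cauchy--Schwarz inequality. So it suffices to bound $\sum G^{2}/n$ over the accounts. An account is \emph{young} if $0<n<R^{2}$ and \emph{mature} if $n\geq R^{2}$.

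An office may be \emph{in session}; at most one office of each cell, and at most one of each board, will be so at any time. An account of an office in session is \emph{secured} if at some moment of the current session it has been mature and has held a reserve: $G\geq7L/w$ for a plus account, and $G\leq-7L/w$ for a minus account.

\step{The reply} In period $t$ apply the first of the following rules that is applicable, breaking ties in a fixed way.

\begin{enumerate}
\item Use a young account with $|p_{t}-d|\leq5/R$.

\item \emph{Repair} a mature account. An \emph{upward} repair uses an account with $G<-1$ when $p_{t}$ is far to the right of its cell; minus accounts of offices in session are excluded. A \emph{downward} repair uses an account with $G>1$ when $p_{t}$ is far to the left of its cell; plus accounts of offices in session are excluded.

\item Call the period \emph{regular}, and go through the cells that contain $p_{t}$, starting at level $R$. If the current cell has no office in session, begin a session at one of its offices whose board has none. \emph{Visit} the office in session. If it holds tokens of both signs, continue to the next level. Otherwise this office serves the period.
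\end{enumerate}

An office serves periods in \emph{batches}. If it has no unfinished batch, it makes a request on its board and starts a batch with the sign of the token received. In a minus batch, it considers the minus accounts of the piece containing $p_{t}$ and of the pieces to the right of that piece. It uses the rightmost of them that is not secured; if all are secured, it uses that of the piece containing $p_{t}$. A plus batch is the mirror image. Such a \emph{regular use} has $w\leq|p_{t}-d|\leq2\delta$, and $p_{t}-d$ has the sign of the account. It carries the \emph{charge}
\[
w^{2}+\min\{1,(k-1)/n\},
\]
where $n$ is the count of the account after the use. A batch is finished as soon as its charges add up to at least $1$, so they add up to less than $3$. An unfinished batch is kept even if its token is removed or the session ends.

It remains to say when sessions end. Number the regular periods consecutively, and call the sets $\{i2^{h}+1,...,(i+1)2^{h}\}$ with $i,h\geq0$ and $2^{h}\leq R^{4}$ \emph{blocks}. At the end of a regular period, take each block that contains its number, and call the smallest and the largest $p_{t}$ seen so far in the regular periods of that block \emph{landmarks}. A session ends at this moment if all these landmarks are far from its cell.

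\step{The reply is well defined} There are at most $10\log_{2}R$ landmarks. Each one keeps in session at most two cells of a given level and position modulo $3$. Since $20\log_{2}R<L$, rule 3 always finds a free board. At level $R^{2}$ we have $k=1$ and a batch takes $R^{4}$ uses, so no office there ever holds two tokens, and some office serves the period.

The total charge at level $M$ is at most
\[
R^{4}w^{2}+2LMk(k-1)(1+\ln R^{4})\leq5L^{2}R^{2}/\sqrt{M},
\]
because $k^{2}\geq R^{2}M^{-3/2}$ and $k(k-1)\leq2R^{2}M^{-3/2}$. This bounds the number of finished batches. A cell of level $M>R$ is reached only after an office of its parent cell has finished a batch, so at most $15L^{2}R^{2}/\sqrt{M}$ cells of level $M$ are reached; this also holds for $M=R$. Each office has at most one unfinished batch, and so a board receives at most $m$ requests. By Lemma \ref{l:token} it holds at most $36LR$ tokens. There are at most $L^{2}$ boards, and therefore
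\begin{equation}
\text{the total number of tokens never exceeds }36L^{3}R.\label{eq:tokens}
\end{equation}

\step{The noise} Divide the uses of each account into four kinds: its first $R^{2}$ uses, later regular uses, upward repairs, and downward repairs. The account and the kind are determined before $a_{t}$ is. By the Azuma--Hoeffding inequality,
\begin{equation}
\Big|\sum(a_{t}-p_{t})\Big|\leq\sqrt{L\nu}\quad\text{over any $\nu$ consecutive uses of one kind}\label{eq:noise}
\end{equation}
fails with probability at most $2e^{-2L}$ for each account, kind, starting index, and $\nu$. There are at most $4L^{2}R^{2}$ accounts, so with probability at least $1-1/T$ it never fails. As $S_{T}\leq T$, we may assume (\ref{eq:noise}). We will show that $\sum(G^{-})^{2}/n=O(L^{6}R)$; the argument for $G^{+}$ is its mirror image.

\step{A single account} A young account never has a regular use, since rule 1 would apply instead. So the first $R^{2}$ uses all have $|p_{t}-d|\leq5/R$, and
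\begin{equation}
|G|\leq5n/R+\sqrt{Ln}\leq2\sqrt{Ln}\qquad\text{for }n\leq R^{2}.\label{eq:young}
\end{equation}
A use changes $G$ by at most $2$. Hence a downward repair leaves $G\geq-1$, and \emph{a mature account with $G\geq-1$ keeps this property until its next regular use}.

Consider a mature account, and put $\eta:=\min\{L/\delta,\sqrt{Ln}\}$. Let $\sigma$ be an earlier moment at which the account either was not mature or had $G\geq-1$, and let $\nu$ be the number of its regular uses since then. Start from the latest of $\sigma$, the moment of maturity, and the last downward repair; at that moment $G\geq-2\eta$. If there are $\nu'$ upward repairs afterwards, they contribute at least $\delta\nu'-\sqrt{L\nu'}\geq-\eta$. The regular uses contribute at least $-\sqrt{L\nu}$ for a plus account, and at least $-2\delta\nu-\sqrt{L\nu}\geq-3\delta\nu-\eta$ for a minus account. Thus
\begin{equation}
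G^{-}\leq4\sqrt{Ln}\ \ \text{(plus account)},\qquad G^{-}\leq4\eta+3\delta\nu\ \ \text{(minus account)}.\label{eq:one}
\end{equation}
Applying this with $\sigma=0$ at a moment when $G^{-}\geq7L/w$ shows that a minus account that has ever been secured has $n\geq L/(w\delta)$, and so $\eta^{2}/n\leq L/k$.

There is a second bound for a minus account. A regular use with $p_{t}$ outside its piece occurs only when it is not secured, and so, if it is mature, leaves $G\geq-7L/w-2$. All other regular uses have $d-p_{t}\leq2w$. Starting from the last use of the former type, if it is later than the moment above, gives $G^{-}\leq10L/w+3w\nu$. Together with (\ref{eq:one}) we get $G^{-}\leq4\eta+3w\nu+10\min\{\delta\nu,L/w\}$. The square of this minimum is at most $kL\nu$ and at most $\nu n$, and hence
\begin{equation}
\frac{(G^{-})^{2}}{n}=O\Big(\frac{\eta^{2}}{n}+w^{2}\nu+L\nu\min\Big\{1,\frac{k}{n}\Big\}\Big).\label{eq:minus}
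\end{equation}

\step{Exceptional accounts} Call an account \emph{late} if it was young in the last regular period in which $p_{t}$ was far to the right of its cell. Call it \emph{exceptional} if it is late or is young at the end. We claim that there are $O(R)$ exceptional accounts.

When an account is first used, $p_{t}$ is within $2/R$ of its value and more than $5/R$ away from the value of every young account. So accounts that are young at the same time have values more than $3/R$ apart. Next, let two late accounts have values $d,d'$ with $|d-d'|\leq1/R$. In the period that makes the first one late, rule 1 does not apply, so $p_{t}>d+5/R\geq d'+4/R$, and $p_{t}$ is far to the right of the second cell as well. By symmetry both accounts are made late by the same period, and are young together, which is impossible. This proves the claim.

By (\ref{eq:young}), the accounts that are young at the end contribute $O(LR)$. There are at most $R^{2}$ mature accounts, so those with $G\geq-1$ contribute at most $1$ in total. From now on we consider only the accounts that end up mature with $G<-1$.

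\step{The minus accounts of an office} Suppose that the office ends with $z$ minus tokens. Let $\sigma$ be the time of the last request to its right on its board, or $0$ if there is none. At such a request $p_{\sigma}$ is far to the right of the office, which is not in session. Since rule 2 does not apply, all its mature accounts have $G\geq-1$, and we may use (\ref{eq:minus}).

Every minus batch begun after $\sigma$ still has its token, so the charges of the minus uses after $\sigma$ add up to at most $3(z+1)$. The last two terms of (\ref{eq:minus}) therefore add up to $O(L(z+1))$.\footnote{If $k\geq2$ use $k\leq2(k-1)$. If $k=1$ there is only one minus account, and its last term is at most $L$.} When a minus account has a regular use, all those to its right are secured. So all the minus accounts that were used, except possibly the leftmost, have $\eta^{2}/n\leq L/k$, and that one has $\eta^{2}/n\leq L$. The minus accounts thus contribute $O(L(z+1))$.

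\step{The plus accounts of an office} Each contributes at most $16L$ by (\ref{eq:one}), and we show that at most $L$ of them are not exceptional. Now let $\sigma$ be the last regular period in which $p_{t}$ was far to the right of the cell, or $0$ if there is none. A plus account that is not late was then either unused or mature with $G\geq-1$. To end with $G<-1$ it must have a regular use after $\sigma$.

Consider the session of its last regular use. The account cannot have been secured in that session. If it had been, it would have had no downward repair for the rest of the session, and $\nu$ further regular uses would have left $G\geq7L/w+w\nu-\sqrt{L\nu}>0$; after the session it would have kept $G\geq-1$. But if two plus accounts have regular uses in the same session, then the left one gets secured in it. So each session is responsible for at most one of our accounts.

The numbers from that of the first regular period after $\sigma$ up to $R^{4}$ form a union of at most $L$ blocks. Once the office is visited in one of these blocks, the running maximum of $p_{t}$ in the block is neither to the left of the cell nor far to its right. The session therefore lasts at least until the end of the block. So the office is visited in at most $L$ sessions after $\sigma$, as required.

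\step{Counting the offices} Call an office that was ever visited \emph{backed} if it is of level $R$, or if the office of the preceding level through which it was last visited holds a minus token at the end. A token backs at most $2L$ offices, so by (\ref{eq:tokens}) there are $O(L^{4}R)$ backed offices. By the last two steps, (\ref{eq:tokens}), and the bound on the number of exceptional accounts, they contribute $O(L^{6}R)$.

Finally, let the office $o$ be visited but not backed, and let $o'$ be the office through which it was last visited. At that visit $o'$ held a minus token. So in some later period $\sigma$ there was a request to the right of $o'$ on its board. The session of $o'$ had ended before $\sigma$, with all landmarks far from its cell and hence far from the cell of $o$. Thus from $\sigma$ on, $o$ is not in session and has no regular uses. Moreover $p_{\sigma}$ is far to the right of the cell of $o$. In the last regular period with this property all mature accounts of $o$ had $G\geq-1$, and they keep it. So only late accounts of $o$ remain, and each contributes at most $16L$, by (\ref{eq:one}) with $\nu=0$. Over all such offices this adds $O(LR)$.
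\end{proof}

\bigskip

We turn to Theorem \ref{th:low}. An \emph{$(M,q,m)$-itinerary} is a random sequence $i_{1},...,i_{J}$ of \emph{distinct} elements of $\{1,...,M\}$, of random length $J$ with $\E[J]\geq m$, that has the following property. Given that the sequence begins with $i_{1},...,i_{k}$, each of the events ``all later terms are larger than $i_{k}$'' and ``all later terms are smaller than $i_{k}$'' has probability at least $q$.

Itineraries are oblivious strategies in the sign-preservation game, and weighting errors by these two probabilities is an idea of Dagan et al.\ (2025). What is special to the squared score is that the forecaster can also dilute an error by raising its count. The distinctness of the terms limits this.

\begin{proposition}
\label{p:red}Let $M$ be large enough, let $L:=\lceil\ln M\rceil$, and suppose that there is an $(M,q,m)$-itinerary with $m\geq1$. Then for every $T\geq9M^{3}L^{3}$ the rainmaker can guarantee $\E[S_{T}]\geq qm/(2L^{4})$.
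\end{proposition}

\begin{proposition}
\label{p:walk}For every $\beta$ with $1/2\leq\beta<(2\pi-1)/(3\pi-2)$ there is an $(M,q,m)$-itinerary with $M\geq2$ and $qm\geq M^{\beta}$.
\end{proposition}

These two propositions yield Theorem \ref{th:low}. Indeed, replace each term of an itinerary by an independent copy of another one, and order the resulting pairs lexicographically. This gives an itinerary whose three parameters are the products of the original ones. So $qm\geq M^{\beta}$ is attained for all $M$ in a geometric progression. Take $\beta>3\rho$, and the largest such $M$ with $9M^{3}L^{3}\leq T$.

\bigskip

\begin{proof}[Proof of Proposition \ref{p:red}]
Put $\eps:=1/(3M)$, $\tau:=L^{3}/\eps^{2}$, and $\theta:=\eps/L^{4}$. Partition $[0,1]$ into $3M$ \emph{windows} of length $\eps$, numbered consecutively so that the middle ones are $1,...,M$. Let $n_{j}$ and $G_{j}$ be the current totals of the counts and gaps of the forecasts in window $j$.

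The rainmaker draws the itinerary and plays $J$ stages. In stage $k$ it rains independently, with probability equal to the midpoint of window $i_{k}$. The stage ends as soon as $|G_{i_{k}}|\geq1/\eps$, and then it \emph{succeeds}; if this has not happened within $\tau$ periods, it ends and \emph{fails}. The last stage ends at a time $T_{0}\leq J\tau\leq T$. If the positive gaps then account for at least half of the score, it rains in all the remaining periods; otherwise it rains in none. Constant rain decreases neither $n(d)$ nor $G(d)/n(d)$, and symmetrically for no rain, so $S_{T}\geq S_{T_{0}}/2$.

Fix a pure strategy of the forecaster, and define the \emph{excesses}
\[
U_{j}:=(G_{j}-\theta n_{j})^{+}\qquad\text{and}\qquad V_{j}:=(G_{j}+\theta n_{j})^{-}.
\]
Let $X$ be the value of $\sum_{j}(U_{j}+V_{j})$ at $T_{0}$. The Cauchy--Schwarz inequality and $G^{2}/n\geq4\theta(|G|-\theta n)$ give $S_{T_{0}}\geq4\theta X$. Write $\Delta_{k}$ for the change during stage $k$. Let $Y$ be the sum over $k$ of the value of $U_{i_{k}}+V_{i_{k}}$ at the end of stage $k$, and let
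\[
A:=\sum_{k}\Big(\sum_{j<i_{k}}\Delta_{k}U_{j}+\sum_{j>i_{k}}\Delta_{k}V_{j}\Big),\qquad
B:=-\sum_{k}\Big(\sum_{j<i_{k}}\Delta_{k}V_{j}+\sum_{j>i_{k}}\Delta_{k}U_{j}\Big).
\]
Thus $A$ measures the excess created outside the current window, and $B$ the excess repaired there. Since $0\leq X\leq Y+A-B$, we have
\begin{equation}
A+B\leq Y+2A.\label{eq:AB}
\end{equation}

\step{A fraction $q$ of the excess survives} Condition on the whole itinerary. In a stage with $i_{k}>j$ each use of window $j$ adds at least $\eps/2\geq\theta$ to $G_{j}$ in expectation. So $U_{j}$ is a submartingale there, and $\Delta_{k}U_{j}$ has nonnegative expectation. Write the final $U_{j}$ as its value at the end of the last stage with $i_{k}\leq j$ (zero if there is none) plus its later changes. Sum over $j$, and discard terms with nonnegative expectation. We find that $\sum_{j}U_{j}$ is, in expectation, at least the sum of
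\[
(U_{i_{k}}\text{ at the end of stage }k)+\sum_{j<i_{k}}\Delta_{k}U_{j}
\]
over those $k$ for which all later terms are larger than $i_{k}$. The conditional expectation of this quantity is nonnegative and depends only on $i_{1},...,i_{k}$. Averaging over the itinerary, and treating $V$ in the same way, gives
\begin{equation}
\E[X]\geq q\,\E[Y+A]\qquad\text{and}\qquad\E[A]\geq0.\label{eq:surv}
\end{equation}

\step{Much excess is created} Take a stage $k$ and a window $j<i_{k}$, put $h:=i_{k}-j$, and let $\nu$ be the number of uses of this window in the stage. Each adds at least $h\eps/2$ to $G_{j}$ in expectation. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales,
\begin{equation}
\Delta_{k}G_{j}\geq h\eps\nu/4-5L/(h\eps)\label{eq:drift}
\end{equation}
fails with probability at most $e^{-10L}$. The mirror inequality holds for $j>i_{k}$.

In each run of $\eps^{-2}$ uses of window $i_{k}$ itself, the number of rainy days exceeds its mean by $3/\eps$ with probability at least some constant $c>0$, by the central limit theorem. Then $G_{i_{k}}$ changes by more than $2/\eps$, and the stage succeeds. So the probability that the stage fails after at least $\tau/2$ uses of this window is at most $(1-c)^{\lfloor L^{3}/2\rfloor}$. Hence, outside an event of probability $M^{-7}$, (\ref{eq:drift}) and its mirror always hold, and every failed stage has at least $\tau/2$ uses of other windows. Assume this.

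Let $\bar{n}_{j}$ be the value of $n_{j}$ at $T_{0}$, and take $j<i_{k}$. By (\ref{eq:drift}), neither $G_{j}-\theta n_{j}$ nor $G_{j}+\theta n_{j}$ drops by more than $5L/(h\eps)$ over the stage, so $\Delta_{k}(U_{j}-V_{j})\geq-10L/(h\eps)$. Also, $U_{j}-V_{j}$ is always within $\theta\bar{n}_{j}$ of $G_{j}$. Therefore
\[
\Delta_{k}(U_{j}-V_{j})+\frac{10L}{h\eps}\geq\Big(\frac{h\eps\nu}{4}-2\theta\bar{n}_{j}\Big)^{+}\geq\frac{\eps\nu}{4}-\frac{2\theta\bar{n}_{j}}{h}.
\]
Add these inequalities and their mirrors. The sum of $1/h$ over $j$ is at most $3L$, and so is its sum over $k$, because the $i_{k}$ are distinct. Let $J'$ be the number of failed stages. Since $\theta\sum_{j}\bar{n}_{j}\leq\theta\tau J=J/(L\eps)$, we get
\[
\eps(A+B)\geq L^{3}J'/8-30L^{2}J-6J.
\]
The successful stages, again by distinctness, give $\eps Y\geq J-J'-J/L$. Hence
\[
Y+8L^{-3}(A+B)\geq(1-O(1/L))\,J/\eps.
\]
Both sides are always $O(M^{4})$ in absolute value, so the excluded event is negligible. By (\ref{eq:AB}) and $\E[A]\geq0$, the left side has expectation at most $2\,\E[Y+A]$. Thus $\E[Y+A]\geq m/(4\eps)$ for large $M$, and (\ref{eq:surv}) gives $\E[S_{T}]\geq2\theta\,\E[X]\geq qm/(2L^{4})$.
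\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{p:walk}]
We extract the itinerary from the discrete self-repelling walk of T\'{o}th and Werner (1998), proving the properties that we need.\footnote{Noarov's (2026) lower bound for the absolute score also rests on an estimate for random walks that stay apart.}

\step{The walk} A \emph{site} is a point $z=(x,y)\in\mathbb{Z}^{2}$ with $x+y$ even; $x$ is its \emph{column}. The sites carry independent fair signs $\omega(z)=\pm1$. A \emph{right path} moves from $(x,y)$ to $(x+1,y+\omega(x,y))$, and a \emph{left path} moves to $(x-1,y-\omega(x,y))$. Two right paths are independent simple random walks until they meet, which they almost surely do, and then they coincide. The \emph{floor} of $z$ consists of the left path from $(x-1,y-1)$, the site $(x,y-2)$, and the right path from $(x+1,y-1)$.

If $\omega(z)=1$, take the least $k\geq1$ with $\omega(x+k,y-k)=1$, and let the \emph{successor} of $z$ be $(x+k,y-k+2)$. That is, slide down the floor to the right, and stop above its first local minimum. If $\omega(z)=-1$, slide to the left in the same way. Following the two paths from the successor shows that its floor is the floor of $z$, with $(x,y-2)$ replaced by $z$.

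Let $z_{0},z_{1},...$ be the successive sites obtained from a fixed $z_{0}$. Let $\mathcal{F}_{t}$ be generated by the floor of $z_{0}$ and by $\omega(z_{0}),...,\omega(z_{t-1})$. It determines $z_{0},...,z_{t}$ and their floors. Given $\mathcal{F}_{t}$, the signs above the floor of $z_{t}$ are independent and fair.

The \emph{roof} of $z$ is the right path from $(x+1,y+1)$. The \emph{right pocket} of $z$ is the finite set of sites to the right of column $x$ that lie above the floor of $z$ and on or below its roof. Left pockets are defined symmetrically. We claim:
\begin{quote}
$(*)$ If $z_{t}=z$ and $\omega(z)=1$, then the sites visited after $z$ and before the next visit to a column $\leq x$ are exactly those of the right pocket of $z$.
\end{quote}
Let $(x',y')$ be visited in this stretch. Let $f$ be the height function of its floor, which passes through $z$, and $g$ that of the roof of $z$. Then $f(i)<g(i+1)$ for $x\leq i<x'$, by induction. Indeed, this holds for $i=x$. If it holds for $i<x'-1$, then $f(i+1)\leq g(i+1)$. When the last inequality is strict the difference is at least $2$; when it is an equality the sign at this site must be $1$, and the roof rises. Either way $f(i+1)<g(i+2)$. Thus $y'=f(x'-1)+1\leq g(x')$, and the site is in the pocket. In particular the stretch is finite. The next site is either $(x,y+2)$ or lies to the left of $z$ and has a floor through $z$. In both cases its floor contains the roof of $z$, so the whole pocket has been visited. This proves $(*)$.

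Almost surely every site above the floor of $z_{0}$ is visited. Otherwise, since floors have slopes $\pm1$, every column is visited finitely often. The floor in columns $0$ and $1$ is then eventually fixed, and can be crossed only in its downhill direction. So the column of $z_{t}$ tends to $+\infty$ or to $-\infty$, which contradicts $(*)$ or its mirror.

\step{Promising sites} Let $n$ be large and let $\Lambda:=\lceil\sqrt{n}\ln n\rceil$. Let $D_{k}$ be the number of sites of the right pocket of $z$ in column $x+1+k$. Put
\[
Q_{z}:=\frac{1}{n}\sum_{k=n}^{2n-1}D_{k}
\]
if the floor and the roof stay within $\Lambda$ of height $y$ in columns $x+1,...,x+2n$, and $Q_{z}:=0$ otherwise. The second case has probability smaller than any power of $1/n$. Let $\alpha_{z}\in[0,\Lambda]$ be the expectation of $Q_{z}$ given the floor of $z$, and let $\alpha'_{z}$ be its analogue on the left. Within one column the families $(\alpha_{z})$ and $(\alpha'_{z})$ are independent and have the same law.

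Let $\xi_{k}$ and $\xi'_{k}$ be the steps of the floor and of the roof. Then $D_{k}$ is a martingale, with $D_{0}=1$ and increments $(\xi'_{k}-\xi_{k})/2$, absorbed at $0$. So $\E[\alpha_{z}]=1-o(1)$, and for $j\leq k$
\[
-\E[\xi_{j}D_{k}]=\tfrac{1}{2}\,\P[D_{j-1}>0]=:\mu_{j}.
\]
By the reflection principle $\P[D_{j}>0]=4^{-j}\binom{2j+1}{j}$, and so $\mu_{j}\sim(\pi j)^{-1/2}$. Put $H:=-\sum_{j\leq n}(\mu_{j}\xi_{j}+\mu_{j}^{2}/2)$. Then $\E[e^{H}]\leq1$ and $\E[\alpha_{z}H]=\frac{1}{2}\sum_{j\leq n}\mu_{j}^{2}+o(1)$. The inequality $\alpha\ln\alpha\geq\alpha H+\alpha-e^{H}$ now gives
\[
\E[\alpha_{z}\ln\alpha_{z}]\geq\Big(\frac{1}{2\pi}-o(1)\Big)\ln n.
\]
Fix $0<\kappa<1/(2\pi)$. Since $\alpha_{z}\leq\Lambda$, the expectation of $\alpha_{z}$ on the event $\alpha_{z}\geq n^{\kappa}$ is bounded away from $0$. Splitting this event dyadically yields $\lambda\geq n^{\kappa}$ with
\begin{equation}
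\P[\alpha_{z}\geq\lambda]\geq n^{-o(1)}/\lambda.\label{eq:first}
\end{equation}

\step{Promising sites do not cluster} We claim that for $z'=z+(0,2j)$, uniformly in $0\leq j\leq\Lambda$,
\begin{equation}
\E[\alpha_{z}\alpha_{z'}]\leq n^{1/4+o(1)}(1+j)^{-1/2}.\label{eq:second}
\end{equation}
We use two classical facts. The exit time of planar Brownian motion from a wedge of angle $\vartheta$ has finite moments of all orders below $\pi/(2\vartheta)$ (Spitzer 1958). A simple random walk can be coupled with a Brownian motion so that they stay within $O(\ln n)$ up to time $n$, except with probability $n^{-2}$ (Koml\'{o}s, Major, and Tusn\'{a}dy 1975). For three independent Brownian motions, the event that the first two stay above the third corresponds to a wedge of angle $2\pi/3$. So, by scaling and Markov's inequality, for three independent simple random walks that start within $O(1+j)$ of each other, this event lasts $n/2$ steps with probability at most $n^{o(1)}((1+j)^{2}/n)^{3/4}$.

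Take two new independent simple random walks, started where the roofs of $z$ and $z'$ start. Then $\E[\alpha_{z}\alpha_{z'}]$ is at most $\Lambda^{2}$ times the probability that each stays above the corresponding floor for $n$ steps. Let $k:=\lfloor j^{2}/\ln^{3}n\rfloor\leq n/2$. Up to a probability smaller than any power of $1/n$, none of the four walks moves by more than $j/2$ in its first $k$ steps. Until the two floors meet all four walks are independent, so the first $k$ steps cost a factor $O(1/(k+1))\leq n^{o(1)}(1+j)^{-2}$. Afterwards both new walks must stay above the floor of $z$, which is the lower one, and the preceding estimate applies. Multiplying gives (\ref{eq:second}).

Call $z=(x,y)$ \emph{good} if $1\leq x\leq n$, $0\leq y<2\Lambda$, and $\alpha_{z},\alpha'_{z}\geq\lambda$. Let $W$ be the number of good sites in one of these columns. By the independence of the two sides, (\ref{eq:first}), (\ref{eq:second}), and Markov's inequality,
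\[
\E[W]\geq n^{1/2-o(1)}\lambda^{-2},\qquad
\E[W^{2}]\leq2\Lambda\sum_{j=0}^{\Lambda}\frac{n^{1/2+o(1)}}{\lambda^{4}(1+j)}=n^{1+o(1)}\lambda^{-4}.
\]
Let $u:=\lceil\E[W^{2}]/\E[W]\rceil$. This ratio is at least $1$, so $u\leq n^{1/2+o(1)}\lambda^{-2}$. Since $\min\{W,u\}\geq W-W^{2}/(4u)$, we have $\E[\min\{W,u\}]\geq\frac{3}{4}\E[W]$.

\step{The itinerary} The box $|x|\leq3n$, $|y|\leq3\Lambda$ has at most $28n\Lambda$ sites. Start the walk so low that the box is surely above the initial floor. With probability $1/2$, choose an independent uniform site $b$ in the box, and stop the walk on reaching $b$; otherwise never stop it. List in order the good sites visited before the stop, keeping only the first $u$ in each column. Give the $i$-th one in column $x$ the label $(x-1)u+i$. The labels are distinct, and we may take
\[
M=nu\leq n^{3/2+o(1)}\lambda^{-2}\qquad\text{and}\qquad m=\tfrac{3}{8}\,n\,\E[W]\geq n^{3/2-o(1)}\lambda^{-2}.
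\]

Suppose that $z_{t}$ is good, which is determined by $\mathcal{F}_{t}$. The sites counted by $Q_{z_{t}}$ lie in the box. So, given $\mathcal{F}_{t}$, the probability that $\omega(z_{t})=1$ and $b$ is in the right pocket of $z_{t}$ is at least
\[
q:=\frac{1}{4}\cdot\frac{n\lambda}{28n\Lambda}=n^{-1/2-o(1)}\lambda.
\]
This event implies that the walk has not yet stopped, so conditioning on that as well can only raise its probability. On this event all later labels are larger, by $(*)$. The left side is symmetric, and so we have an $(M,q,m)$-itinerary. Finally, since $\lambda\geq n^{\kappa}$ and $\beta\geq1/2$,
\[
qm/M^{\beta}\geq n^{1-3\beta/2-o(1)}\lambda^{2\beta-1}\geq n^{1-\kappa-\beta(3/2-2\kappa)-o(1)}.
\]
For $\kappa$ close to $1/(2\pi)$ and large $n$ the exponent is positive.
\end{proof}

\bigskip

\noindent\textbf{Remarks. }\emph{(a)} In terms of the number of periods, for all large $N$ one can guarantee $\E[\mathcal{K}_{T}]\leq1/N^{2}$ whenever $T\geq N^{2.67}$, and one cannot when $T\leq N^{2.62}$. (For bounded $T$, a single coin toss that fixes the weather for all periods gives $\E[S_{T}]\geq1/4$.) Rounding the true probability gives about $N^{3}$.

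\emph{(b)} Noarov (2026) proves that $\E[TK_{T}]\leq T^{200/329+o(1)}$ can be guaranteed, so $N^{2.551}$ periods suffice for $\E[K_{T}]\leq1/N$ when $N$ is large. By Theorem \ref{th:low}, the minimax value of $\E[\mathcal{K}_{T}]$ exceeds the square of the minimax value of $\E[K_{T}]$ by a factor of at least $T^{0.02}$ for large $T$. The inequality $(K_{T})^{2}\leq\mathcal{K}_{T}$ thus loses a power of $T$ even under optimal play.

\emph{(c)} $S_{T}$ is the amount by which the cumulative Brier score $\sum_{t}(a_{t}-c_{t})^{2}$ drops when each forecast is replaced by the corresponding frequency of rain. Both theorems are therefore also bounds on the swap regret of the quadratic scoring rule.

\emph{(d)} The estimates in the proof of Proposition \ref{p:reply} hold at every $t\leq T$ on the same event (\ref{eq:noise}). Theorem \ref{th:up} thus remains true with $\max_{t\leq T}S_{t}$ in place of $S_{T}$.

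\emph{(e)} We have not determined the exponent exactly. Playing an itinerary against the dealer of Lemma \ref{l:token} shows that $qm\leq8M^{3/4}$. By Proposition \ref{p:red}, itineraries with $qm=M^{3/4-o(1)}$ would make the exponent $1/4$ exact; we do not know whether they exist.

\emph{(f)} The forecaster of Theorem \ref{th:up} is obtained from the minimax theorem, and we make no claim that it is computationally efficient.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}\setlength{\itemsep}{0pt}}
\item Chen, E. (2026), ``Narrowing the Sequential Calibration Gap from Both Sides,'' \texttt{arXiv:2612.20611}.

\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential Calibration,'' \emph{STOC 2025}; \texttt{arXiv:2406.13668}.

\item Dai, E. and M. Fishelson (2026), ``Explicit Asymptotic Bounds for Sequential Calibration Beyond $T^{2/3}$,'' \texttt{arXiv:2610.07623}.

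\item Fishelson, M., R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng (2025), ``Full Swap Regret and Discretized Calibration,'' \emph{ALT 2025}.

\item Foster, D. P. and S. Hart (2023), ```Calibeating': Beating Forecasters at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,'' \emph{Biometrika} 85, 379--390.

\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,'' in \emph{Contributions to the Theory of Games III}, Princeton University Press, 97--139.

\item Hart, S. (2022), ``Calibrated Forecasts: The Minimax Proof,'' arXiv, September 2022; revised January 2023.

\item Koml\'{o}s, J., P. Major, and G. Tusn\'{a}dy (1975), ``An Approximation of Partial Sums of Independent RV's, and the Sample DF. I,'' \emph{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete} 32, 111--131.

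\item Luo, H., S. Senapati, and V. Sharan (2025), ``Simultaneous Swap Regret Minimization via KL-Calibration,'' \emph{NeurIPS 2025}.

\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' \texttt{arXiv:2612.31356}.

\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via Sidestepping,'' \emph{STOC 2021}; \texttt{arXiv:2012.03454}.

\item Spitzer, F. (1958), ``Some Theorems Concerning 2-Dimensional Brownian Motion,'' \emph{Transactions of the American Mathematical Society} 87, 187--197.

\item T\'{o}th, B. and W. Werner (1998), ``The True Self-Repelling Motion,'' \emph{Probability Theory and Related Fields} 111, 375--452.

\item von Neumann, J. (1928), ``Zur Theorie der Gesellschaftsspiele,'' \emph{Mathematische Annalen} 100, 295--320.
\end{list}

\end{document}
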